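# Optimal convergence rates for an inertial shrinking projection algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat et al. proposed an inertial shrinking projection algorithm for the nearest common solution of a split equilibrium problem, a monotone inclusion and a fixed point problem for finitely many demicontractive operators. We add a new family of cuts to this type of algorithm. The resulting method converges strongly for every bounded inertial sequence, provided the demicontractive operators are closed at their fixed points. Under a linear error bound, it comes within distance $\varepsilon$ of the nearest solution after $O(\varepsilon^{-2})$ operator evaluations. Suppose, in addition, that the solution set has quadratic contact at that solution with a subspace of finite codimension in its closed affine hull. Then $O(\log^2(1/\varepsilon))$ evaluations suffice. If the subspace has finite codimension in the whole space, then $O(\log(1/\varepsilon))$ suffice. The bounds do not involve the dimension, and the algorithm does not use the constants in these assumptions. In infinite dimension, all three orders are optimal among deterministic algorithms.

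**MSC:** 47H05; 47H10; 65K05; 90C25; 90C60

**Keywords:** Shrinking projection algorithm; Forward–backward splitting; Split equilibrium problem; Demicontractive operator; Best approximation; Linear convergence

## 1 Introduction

Many models in optimization and signal recovery impose several requirements on one unknown. When these requirements admit many solutions, one often selects the solution nearest to a reference point. This is harder than finding some solution, especially if the solution set is accessible only through operator evaluations.

Three kinds of requirements are considered here. Monotone inclusions are treated by forward–backward splitting [3], equilibrium problems by their resolvents [8], and fixed point constraints by demicontractive operators [11]. Arfat et al. [1] combined the three, with the equilibrium problem in split form. Let $\Gamma$ be the common solution set. Their Theorem 3.2 asserts that an inertial version of the shrinking projection method [18] converges strongly to $x^*=P_\Gamma x_1$. It assumes that the inertial terms are summable, its proof uses demiclosedness, and it gives no rate.

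Rates are usually derived from an error bound. Under a linear error bound, Fejér monotone iterations converge linearly [4, 6], but their limit need not be $x^*$. For methods that select $x^*$, Pang [16] obtained the order $1/k$ in objective value for a Haugazeau-type scheme, which corresponds to $k^{-1/2}$ in norm. Barros et al. [2] recently obtained polynomial rates for Halpern iterations under Hölder error bounds.

Faster rates are known when more information is available. The ellipsoid method [13, 17] is linear at a rate that deteriorates with the dimension. Dykstra's method is linear for explicitly given half-spaces [10], and fast projection is possible for explicitly given smooth constraints [19]. In nonsmooth minimization with function values and subgradients, hidden smooth structure gives nearly linear or linear rates [9, 20].

We obtain linear and nearly linear convergence to $x^*$ using only the operators of the problem. Put $d=\|x^*-x_1\|$ and assume a linear error bound. With "finite type" as in Definition 2.2, one algorithm achieves all of the following.

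| Further assumption on $\Gamma$ | Evaluations for $\lVert x_k-x^*\rVert\le\varepsilon d$ |
|---|---|
| none | $O(\varepsilon^{-2})$ |
| finite type in a closed affine subspace | $O(\log^2(1/\varepsilon))$ |
| finite type in the whole space | $O(\log(1/\varepsilon))$ |

Each row has a matching lower bound for deterministic algorithms in infinite dimension. Strong convergence and the first upper bound follow from familiar arguments. The last two rows are the main contribution and are, to our knowledge, new. They require neither continuity of the demicontractive operators nor strict complementarity.

Section 2 collects auxiliary results. Section 3 gives the algorithm and its analysis, Section 4 the lower bounds, and Section 5 some applications.

## 2 Preliminaries

Throughout, $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, $B(x,t)$ is a closed ball, and $P_X$ is the metric projection onto $X$. We write $t_+=\max\{t,0\}$, $(g\otimes g)x=\langle g,x\rangle g$ and $\|x\|_V^2=\langle Vx,x\rangle$.

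An operator $S:\mathcal H_1\to\mathcal H_1$ with $Fix(S)\neq\emptyset$ is *$\Bbbk$-demicontractive*, $0\le\Bbbk<1$, if
$$\|Sx-p\|^2\le\|x-p\|^2+\Bbbk\|x-Sx\|^2\qquad(x\in\mathcal H_1,\ p\in Fix(S)).$$
Equivalently, $\langle x-Sx,x-p\rangle\ge\frac{1-\Bbbk}2\|x-Sx\|^2$. We call $S$ *closed at its fixed points* if $z_n\to z$ and $z_n-Sz_n\to0$ imply $z=Sz$. Continuity implies this property, and so does demiclosedness of $Id-S$ at zero.

**Lemma 2.1** ([8]). *Let $C$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$ vanish on the diagonal, satisfy $F(x,y)+F(y,x)\le0$, be upper hemicontinuous in $x$, and be convex and lower semicontinuous in $y$. For $u>0$ and every $x$, there is a unique $z=T^F_ux\in C$ such that*
$$F(z,y)+\tfrac1u\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$
*The operator $T_u^F$ is firmly nonexpansive. Its fixed point set is $EP(F)=\{z\in C:F(z,y)\ge0\ \forall y\in C\}$.*

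In the next three statements, $\Gamma\subset\mathcal H_1$ is nonempty, closed and convex, $x_1\notin\Gamma$, $x^*=P_\Gamma x_1$ and $d=\|x^*-x_1\|$.

**Definition 2.2.** Let $L\supset\Gamma$ be a closed affine subspace, and put $L_0=L-L$.

1. $\Gamma$ has *type $(m,K)$ in $L$*, where $K\ge1$, if there is a closed subspace $W\subset L_0$ with $\dim(L_0\ominus W)\le m$ and
$$\operatorname{dist}(x^*+w,\Gamma)\le K\|w\|^2/d\qquad(w\in W).\tag{1}$$
It has *finite type in $L$* if this holds for some finite $m,K$.
2. $\Gamma$ is *$\rho$-thick in $L$* if $L\cap B(\hat p,\rho d)\subset\Gamma$ for some $\hat p\in\Gamma\cap B(x^*,d)$.

Condition (1) concerns only the point $x^*$. Section 5 gives examples.

**Lemma 2.3.** *Assume* (1). *If $\|g\|\le1$ and $\langle g,c-z\rangle\ge0$ for all $z\in\Gamma$, then*
$$\|P_Wg\|^2\le(4K/d)\langle g,c-x^*\rangle .$$
*In particular, $x^*-x_1\perp W$.*

*Proof.* Taking $z=P_\Gamma(x^*+w)$ gives $0\le\langle g,c-x^*\rangle-\langle g,w\rangle+K\|w\|^2/d$. Choose $w=dP_Wg/(2K)$. For the last assertion, take $c=x^*$ and $g=(x_1-x^*)/d$. ∎

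**Lemma 2.4.** *If $\Gamma$ has type $(m,K)$ in some $L$, then it has type $(m,K)$ in its closed affine hull $L'$, and it is $\rho$-thick in $L'$ for some $\rho>0$.*

*Proof.* Applying (1) to $tw$ with $t\to0$ shows that $W\subset L'-x^*$. This proves the first assertion.

The space $Y=(L'-x^*)\ominus W$ is finite-dimensional. Choose $z_0=x^*,z_1,\dots,z_l\in\Gamma$ such that the vectors $P_Y(z_i-x^*)$ span $Y$. Let $p$ be the mean of the $z_i$.

Suppose that $c_n\to p$ with $c_n\in L'\setminus\Gamma$, and let $g_n$ be the unit vector along $c_n-P_\Gamma c_n$. The numbers $\langle g_n,c_n-z_i\rangle$, $0\le i\le l$, are nonnegative and their mean tends to zero. Hence each tends to zero. Lemma 2.3 gives $P_Wg_n\to0$, and then $\langle g_n,z_i-x^*\rangle\to0$ gives $P_Yg_n\to0$. This contradicts $\|g_n\|=1$.

Thus $\Gamma$ contains a ball of $L'$ centred at $p$. Contracting this ball towards $x^*$ finishes the proof. ∎

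**Lemma 2.5.** *Let $X$ be a closed subspace of codimension at most $l$. For a positive semidefinite operator $\Lambda$ of finite rank, put*
$$\Phi(\Lambda)=\ln\det(Id+\Lambda)-\operatorname{tr}(P_X\Lambda).$$
*Then $\Phi(\Lambda)\le l\ln(1+\|\Lambda\|)$ and $\Phi(\Lambda/8)\ge\Phi(\Lambda)-l\ln8$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues. Ky Fan's inequality $\operatorname{tr}(P_{X^\perp}\Lambda)\le\sum_{i\le l}\lambda_i$ gives $\sum_{i>l}\lambda_i\le\operatorname{tr}(P_X\Lambda)$. Now use
$$\ln(1+\lambda)\le\lambda,\qquad \ln\frac{1+\lambda}{1+\lambda/8}\le\min\{\ln8,\tfrac78\lambda\}.\qquad∎$$

## 3 Algorithm and convergence analysis

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. Our hypotheses are as follows.

- **(H1)** $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy the assumptions of Lemma 2.1.
- **(H2)** $\hbar:\mathcal H_1\to\mathcal H_2$ is linear and bounded.
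- **(H3)** $\mathcal A$ is maximal monotone on $\mathcal H_1$, and $\mathcal B:\mathcal H_1\to\mathcal H_1$ is $\gamma$-inverse strongly monotone.
- **(H4)** $S_1,\dots,S_N:\mathcal H_1\to\mathcal H_1$ are $\Bbbk$-demicontractive.
- **(H5)** $\Gamma=zer(\mathcal A+\mathcal B)\cap EP(F_1)\cap\hbar^{-1}(EP(F_2))\cap\bigcap_iFix(S_i)$ is nonempty.

Fix $u>0$ and $0<\lambda<2\gamma$. The operator $J=(Id+\lambda\mathcal A)^{-1}(Id-\lambda\mathcal B)$ is nonexpansive, and $Fix(J)=zer(\mathcal A+\mathcal B)$ [3]. With $e(x)=\hbar x-T_u^{F_2}\hbar x$, define
$$G_1=Id-T_u^{F_1},\qquad G_2x=\frac{\|e(x)\|^2}{\|\hbar^*e(x)\|^2}\hbar^*e(x),\qquad G_3=\tfrac12(Id-J),\qquad G_{3+i}=\tfrac{1-\Bbbk}2(Id-S_i).$$
Here $G_2x=0$ if $e(x)=0$. The normalization of $G_2$ is of the kind used in [12]. It is well defined because $\langle\hbar^*e(x),x-p\rangle\ge\|e(x)\|^2$ for $p\in\Gamma$, and it satisfies $\|e(x)\|\le\|\hbar\|\|G_2x\|$.

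Each of these operators satisfies $\langle G_jx,x-p\rangle\ge\|G_jx\|^2$ for $p\in\Gamma$. Let $Gx$ be the first $G_jx$ of largest norm, and put
$$r(x)=\|Gx\|,\qquad Ux=x-Gx,\qquad H(x)=\{z:\langle Gx,x-z\rangle\ge r(x)^2\}.$$
An *evaluation* is one computation of $Gx$. We have $r(x)=0$ exactly on $\Gamma$, so $\Gamma=\bigcap_xH(x)$ is closed and convex. Moreover,
$$\|Ux-z\|^2\le\|x-z\|^2-r(x)^2\qquad(z\in H(x)).\tag{2}$$

Fix $x_1\notin\Gamma$, and let $x^*$ and $d$ be as in Section 2. Our rates use the following error bound.

- **(E)** There is $\kappa\ge1$ such that $\operatorname{dist}(x,\Gamma)\le\kappa\, r(x)$ on $B(x^*,4d)$.

### 3.1 Generating additional cuts

Algorithm 1 selects points $x$ whose half-spaces $H(x)$ will be added to the shrinking sets. It is written for $x_1=0$ and unit scale.

Its dilation step comes from the ellipsoid method [13, 17]. Its contraction step uses a ball obtained from strong convexity, as geometric descent does [5]. The determinant estimate in the analysis is related to that for the second-order perceptron [7].

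---

**Algorithm 1** (cut generation)

**Initialization:** Choose $M\ge4$ and one of the two rules below. Put $h=2^{-20}M^{-2}$, $c=0$, $\Lambda=0$ and $D=1$.

**Iterative steps:**

*Step 1.* Put $\delta=\min\{1,hD^2/(64M)\}$. If $\|c\|\ge1$, *accept* $c$. Otherwise apply the rule to $(c,\delta)$; it either accepts $c$ or returns a vector $g$. If $c$ is accepted, put $g=c$.

*Step 2.* Put $V=Id+\Lambda$ and $\sigma=\langle V^{-1}g,g\rangle^{1/2}$. If $c$ was accepted and $\sigma\le D/64$, *contract*:
$$\Lambda\leftarrow\Lambda/8,\qquad D\leftarrow D/2.$$
Otherwise *dilate*:
$$c\leftarrow c-\frac{hD}{\sigma}V^{-1}g,\qquad \Lambda\leftarrow\Lambda+\frac h{\sigma^2}\,g\otimes g,\qquad D\leftarrow(1+5h^2)^{1/2}D.$$
Return to Step 1.

**Rule I.** If $r(c)>\delta$, return $g=Gc/r(c)$. Otherwise accept.

**Rule II.** Put $\tau=h\delta^2$, $s=\lceil M\ln(4/\tau^2)\rceil$ and $\Psi=U^s$. For $\|w\|\le1$, compute $\pi(w)$ as follows. Starting from $p=\Psi0$, form
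$$v=w-p,\qquad v_\pm=\frac{\Psi(p\pm\tau v)-p}{\tau},\qquad \nu=v_++v_-.$$
If $\|\nu\|\le60M\tau$, put $\pi(w)=p+v_+$. Otherwise replace $p$ by $\Psi\big(p+\nu/(2M\|\nu\|)\big)$ and repeat.

Now put $a=\pi(0)$, $\bar c=\pi(c)$ and $y=\Psi\bar c$. Use the first case that applies.

1. If $\langle a,a-c\rangle>\delta$, return $g=-a$.
2. If $\|\bar c-y\|>\delta$, return $g=(\bar c-y)/\|\bar c-y\|$.
3. Accept.

---

The map $\pi$ approximates the projection onto the affine hull of $\Gamma$, which the algorithm does not know. The update of $p$ is a perceptron step [15].

Call a run *admissible* if $x_1=0$, $\frac12\le d\le1$, (E) holds, $\Gamma$ has type $(m,K)$ in $L$, $M\ge\max\{\kappa,K,m\}$, and one of the following holds:

- Rule I is used and $L=\mathcal H_1$;
- Rule II is used, $\Gamma$ is $\rho$-thick in $L$, and $M\ge\max\{2\kappa^2,2/\rho\}$.

For such a run, put $Z=(\operatorname{span}L)^\perp$ and $X=W\oplus Z$. Then
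$$\operatorname{codim}X\le m+1\le2M,\qquad x^*\perp X,\tag{3}$$
where the orthogonality uses Lemma 2.3.

Let $\mathcal C\supset\Gamma$ be the intersection of the sets $H(x)$ over all points at which the run evaluates $G$. Put $\mathcal Z=\mathcal C\cap B(0,d)$, so that $x^*\in\mathcal Z$.

**Lemma 3.1.** *In an admissible run, every application of the rule terminates. If $c$ is accepted, then*
$$\|c\|^2\ge d^2-2M\delta.\tag{4}$$
*If the rule returns $g$, then*
$$\|g\|\le2,\qquad\langle g,c-z\rangle\ge\delta/4\quad(z\in\mathcal Z),\qquad\|P_Xg\|^2\le9M\langle g,c-x^*\rangle.\tag{5}$$
*The first $n$ iterations use at most $n$ evaluations with Rule I, and $O(M^4n^2)$ with Rule II.*

*Proof.* If $\|c\|\ge1$, then (4) is clear. So let $\|c\|<1$, which gives $c\in B(x^*,3d)$.

If Rule I accepts, (E) gives $\|c\|\ge d-\kappa\delta$, and (4) follows. Otherwise $\langle g,c-z\rangle\ge r(c)>\delta$ on $\mathcal C$, and Lemma 2.3 gives (5).

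We treat Rule II in four steps. Put $\zeta=\delta^2/100$ and $\theta=60M\tau$. By (2), each computed value of $\Psi$ satisfies
$$\|\Psi x-z\|\le\|x-z\|\qquad(z\in\mathcal C).\tag{6}$$
By (2) and (E),
$$\operatorname{dist}(\Psi x,\Gamma)\le4(1-\kappa^{-2})^{s/2}\le\tau^2\qquad(x\in B(x^*,4d)).\tag{7}$$

*Step 1. Show that the computation of $\pi(w)$ terminates.*

We have $L\cap B(\hat p,1/M)\subset\Gamma$. Initially $\|p-\hat p\|\le\|\hat p\|\le2d$. While $\|p-\hat p\|\le 2d$, we have $\|p\|\le4$ and $\|v\|\le5$, and all arguments of $\Psi$ lie in $B(x^*,4d)$. Thus (7) gives $\operatorname{dist}(v_\pm,L_0)\le2\tau$.

Squaring (6) at $x=p\pm\tau v$ gives
$$\langle\pm v-v_\pm,z-p\rangle\le\tfrac\tau2\|v\|^2\le13\tau\qquad(z\in\mathcal C).\tag{8}$$
Adding the two inequalities yields $\langle\nu,z-p\rangle\ge-26\tau$. If $\|\nu\|>\theta$, minimizing over $z\in L\cap B(\hat p,1/M)$ gives
$$\langle\nu,\hat p-p\rangle\ge\frac{\|P_{L_0}\nu\|}M-26\tau\ge\frac{\|\nu\|}M-27\tau\ge\frac{\|\nu\|}{2M}.$$
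Hence each update lowers $\|p-\hat p\|^2$ by at least $1/(4M^2)$. There are at most $16M^2$ updates.

*Step 2. Show that*
$$\|\pi(w)-P_Lw\|\le\zeta,\qquad|\langle w-\pi(w),z-x^*\rangle|\le\zeta\quad(z\in\mathcal Z).\tag{9}$$

At termination, $f=w-\pi(w)$ satisfies $f=v-v_+$ and $-f=(-v-v_-)+\nu$. By (8),
$$|\langle f,z-p\rangle|\le13\tau+7\theta\le8\theta\qquad(z\in\mathcal C\cap B(0,3)).$$
Since $16\theta\le\zeta$, this proves the second inequality. Applying it to antipodal points of $L\cap B(\hat p,1/M)$ gives $\|P_{L_0}f\|\le8M\theta$. Also $\operatorname{dist}(\pi(w),L)\le3\tau$. Therefore $\|\pi(w)-P_Lw\|\le8M\theta+3\tau\le\zeta$.

*Step 3. Show that (4) and (5) hold.*

Put $a_0=P_L0$. Then $a_0\perp X$, $\|a_0\|\le1$ and $\langle a_0,x^*-a_0\rangle=0$. Since $\|a-a_0\|\le\zeta$,
$$|\langle a,x-a\rangle-\langle a_0,x-a_0\rangle|\le4\zeta\qquad(\|x\|\le1).\tag{10}$$
Together with (9), this gives $\langle a,z-a\rangle\ge-5\zeta$ on $\mathcal Z$.

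In case 1, it follows that $\langle g,c-z\rangle\ge\delta-5\zeta\ge\delta/4$ on $\mathcal Z$. Also $\|g\|\le2$ and $\|P_Xg\|^2\le\zeta^2\le\delta/4$. Thus (5) holds.

In the other cases, $\bar c\in B(x^*,4d)$, so (7) applies to $y$. In case 2 we obtain $\operatorname{dist}(g,L_0)\le2\zeta/\delta=\delta/50$. Since $c-P_Lc$ is orthogonal to $L_0$ and has norm at most $2$,
$$|\langle g,c-\bar c\rangle|\le\delta/25+\zeta\le\delta/20.$$
By (6), $\langle g,\bar c-z\rangle\ge\frac12\|\bar c-y\|>\delta/2$ on $\mathcal C$. Hence $\langle g,c-z\rangle\ge\delta/4$ on $\mathcal C$. Lemma 2.3 and $\|P_Zg\|\le\delta/50$ now give (5).

In case 3, $\operatorname{dist}(P_Lc,\Gamma)\le\delta+2\zeta$. Hence $\|P_Lc\|^2\ge d^2-2\delta-4\zeta$. By (10),
$$\|c\|^2-\|P_Lc\|^2=\|P_{L_0^\perp}c\|^2-\|a_0\|^2\ge2\langle a_0,c-a_0\rangle\ge-2\delta-8\zeta.$$
Thus $\|c\|^2\ge d^2-5\delta$, which implies (4).

*Step 4. Count the evaluations.*

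One application of Rule II uses $O(M^2)$ values of $\Psi$. At iteration $j$ we have $D\ge2^{-j}$, so $s=O(M(j+\ln M))$. Summing over $j\le n$ gives the claim. ∎

**Theorem 3.2.** *After $n$ iterations of an admissible run,*
$$\mathcal Z\subset B(c,D)\qquad\text{and}\qquad D\le2e^{-h^2n/2}.$$

*Proof.* For $z\in\mathcal Z$, put
$$\xi(z)=\|c-z\|_V/D,\qquad t(z)=\langle g,c-z\rangle/(D\sigma).$$
The second quantity is used only at dilations, where $\sigma>0$. The Cauchy–Schwarz inequality gives $|t|\le\xi$.

*Step 1. Show that $\xi\le1$ on $\mathcal Z$ throughout the run.*

This holds initially. Suppose that it holds before an iteration. If $c$ is accepted, (4) gives
$$\|c-z\|^2=2\langle c,c-z\rangle+\|z\|^2-\|c\|^2\le2\langle c,c-z\rangle+hD^2/32.\tag{11}$$
At a contraction, the right side is at most $2D\sigma+hD^2/32\le D^2/16$. Therefore
$$\|c-z\|^2_{Id+\Lambda/8}\le D^2/16+D^2/8\le(D/2)^2.$$

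At a dilation, $t\ge-h$. This follows from (5) if the rule returned $g$, and from (11) and $\sigma>D/64$ otherwise. Let $\xi_+$ denote the updated value of $\xi$. Expanding the update and using $-h\le t\le1$, we get
$$(1+5h^2)\xi_+^2=\xi^2-2ht+h^2+h(t-h)^2\le\xi^2-h|t|+5h^2.\tag{12}$$
Hence $\xi_+\le1$. Since $V\succeq Id$, the inclusion $\mathcal Z\subset B(c,D)$ follows.

We prove the bound on $D$ by induction on $n$. We may therefore assume that $D\le2$, and hence $\delta=hD^2/(64M)$, at the start of each of the first $n$ iterations.

From now on, $t=t(x^*)$. Call a dilation *shallow* if $|t|\le10h$, and *deep* otherwise. Let the first $n$ iterations consist of $q$ contractions, $n_1$ shallow dilations and $n_2$ deep dilations.

*Step 2. Show that*
$$n_2\le n_1+(q+1)/(5h^2).\tag{13}$$

The quantity $\xi(x^*)^2$ stays in $[0,1]$, so a contraction raises it by at most $1$. Summing (12) gives $10h^2n_2\le1+q+5h^2(n_1+n_2)$, which is (13).

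*Step 3. Show that every shallow dilation satisfies*
$$\|P_Xg\|^2\le\sigma^2/4,\qquad h\|g\|^2/\sigma^2\le25/D^2.\tag{14}$$

Suppose that the rule returned $g$. By (5), $\delta/4\le10hD\sigma$, so $D\le2560M\sigma$. Consequently,
$$\|P_Xg\|^2\le90MhD\sigma\le2^{18}M^2h\sigma^2=\sigma^2/4.$$
The second inequality follows from $\|g\|\le2$.

Suppose instead that $c$ was accepted. Then $g=c$, $\|g\|\le d+D\le3$ and $D<64\sigma$, which gives the second inequality. By (3) and (11),
$$\|P_Xg\|^2\le\|c-x^*\|^2\le22hD\sigma\le1408h\sigma^2\le\sigma^2/4.$$

*Step 4. Show that*
$$hn_1\le4M\big(4q+\ln(1+25n)\big).\tag{15}$$

Define $\Lambda'$ by the same recursion as $\Lambda$, but omit the increments made at deep dilations. Then $0\preceq\Lambda'\preceq\Lambda$. A shallow dilation multiplies $\det(Id+\Lambda')$ by
$$1+h\langle(Id+\Lambda')^{-1}g,g\rangle/\sigma^2\ge1+h.$$
By (14), it raises $\Phi(\Lambda')$ by at least $\ln(1+h)-h/4\ge h/2$. By Lemma 2.5 and (3), a contraction lowers $\Phi(\Lambda')$ by at most $2M\ln8$.

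Since $D\ge2^{-q}$ throughout, (14) also gives $\|\Lambda'\|\le25n4^q$. The upper bound in Lemma 2.5 yields
$$\tfrac12hn_1-2Mq\ln8\le2M\ln(1+25n4^q),$$
and (15) follows.

*Step 5. Show that $D\le2e^{-h^2n/2}$.*

We have $\ln(1+25n)\le\ln(25/h^2)+h^2n\le10M+h^2n$. Combining this with (13) and (15) gives
$$h^2n\le\frac{q+1}5+h^2q+8Mh\,(4q+10M+h^2n)\le\frac{q+1}5+2^{-17}(2q+10+h^2n).$$
Thus $h^2n\le0.21(q+1)$. Finally,
$$\ln D\le-q\ln2+\tfrac52h^2n\le\ln2-\Big(\frac{\ln2}{0.21}-\frac52\Big)h^2n\le\ln2-\tfrac12h^2n.\qquad∎$$

### 3.2 The main result

To run Algorithm 1 *at scale $R$* means to apply it to the operator $x\mapsto G(x_1+Rx)/R$. Its half-spaces are then expressed in the original coordinates. They contain $\Gamma$ whatever the parameters are, so the parameters can be guessed safely.

---

**Algorithm 2** (inertial shrinking projection with additional cuts)

**Initialization:** Choose $x_0,x_1\in\mathcal H_1$ and real numbers $\Theta_k$ with $\Theta=\sup_k|\Theta_k|<\infty$. Put $C_1=\mathcal H_1$.

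**Iterative steps:** For $k=1,2,\dots$:

*Step 1.* Put $b_k=x_k+\Theta_k(x_k-x_{k-1})$.

*Step 2.* If $k=2^p$, consider all integers $i\ge0$ and $j\ge2$ with $i+j\le p$. For each pair and each rule, run Algorithm 1 at scale $2^ir(x_1)$ with $M=2^j$. Allow the run at most $2^{p-i-j}$ iterations and at most $2^{p-i-j}$ evaluations. Let $E_k$ be the intersection of the half-spaces $H(x)$ at all points evaluated in these runs. If there are no runs, put $E_k=\mathcal H_1$.

*Step 3.* Put $C_{k+1}=C_k\cap H(b_k)\cap E_k$ and $x_{k+1}=P_{C_{k+1}}x_1$.

---

Step 2 uses at most $2^{p+1}$ evaluations. Hence the first $k$ iterations use at most $6k$ evaluations.

**Theorem 3.3.** *Assume* (H1)–(H5) *and $x_1\notin\Gamma$, and let $(x_k)$ be generated by Algorithm 2. If each $S_i$ is closed at its fixed points, then $x_k\to x^*=P_\Gamma x_1$.*

*If* (E) *holds, the following estimates are valid without a separate closedness assumption. Here $c_0>0$ is an absolute constant.*

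*(a) For every $k$,*
$$\|x_k-x^*\|\le8\kappa(1+\Theta)\,d/\sqrt k.$$

*(b) If $\Gamma$ has finite type in some closed affine subspace, then there is $\mu\ge1$ such that*
$$\|x_k-x^*\|\le9d\exp\big(-c_0\mu^{-7}\sqrt k\big)\qquad(k\ge1).$$
*If $\Gamma$ has type $(m,K)$ and is $\rho$-thick in $L$, one may take $\mu=\max\{\kappa^2,K,m,1/\rho\}$.*

*(c) If $\Gamma$ has type $(m,K)$ in $\mathcal H_1$, then, with $\mu=\max\{\kappa,K,m\}$,*
$$\|x_k-x^*\|\le9d\exp\big(-c_0\mu^{-6}k\big)\qquad(k\ge1).$$

*Proof. Step 1. Show that $x_k\to x^*$ under the closedness assumption.*

We use the standard argument for shrinking projections [18]. Since $\Gamma\subset C_k$, the sequence is well defined and $\|x_k-x_1\|\le d$. Put $\Delta_k=d^2-\|x_k-x_1\|^2$. The projection inequality gives
$$\|x_k-x^*\|^2\le\Delta_k,\qquad\|x_l-x_k\|^2\le\Delta_k-\Delta_l\quad(l\ge k).\tag{16}$$
Thus $(x_k)$ is a Cauchy sequence. Let $\bar x$ be its limit. Then $b_k\to\bar x$ as well.

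Since $x_{k+1}\in H(b_k)$, we have $r(b_k)\le\|b_k-x_{k+1}\|\to0$. The maps $G_1$, $e$ and $G_3$ are continuous, and the $S_i$ are closed at their fixed points. Hence $\bar x\in\Gamma$. As $\|\bar x-x_1\|\le d$, we conclude that $\bar x=x^*$.

*Step 2. Show that (a) holds.*

The argument parallels the one for Haugazeau's method in [16]. For every $x$ we have $d\le\|x-x_1\|+\kappa r(x)$. This is trivial outside $B(x_1,d)$ and follows from (E) inside it. Taking $x=b_k$ with $k\ge2$ and using (16), we obtain
$$\Delta_{k+1}\le2d(1+\kappa)\|b_k-x_{k+1}\|\le Ad\,(\Delta_{k-1}-\Delta_{k+1})^{1/2},\qquad A=4\kappa(1+\Theta).$$
The numbers $\eta_k=\Delta_k/(Ad)^2\le1$ therefore satisfy $\eta_{k-1}\ge\eta_{k+1}+\eta_{k+1}^2$. While they are positive, $1/\eta_{k+1}\ge1/\eta_{k-1}+1/2$. Thus $\eta_k\le4/k$, and (16) gives (a).

*Step 3. Show that (b) and (c) hold.*

In case (b), Lemma 2.4 allows us to assume that $\Gamma$ has type $(m,K)$ and is $\rho$-thick in the same $L$.

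By (2) and (E), $r(x_1)\le d\le\kappa r(x_1)$. Choose $i\ge0$ and $j\ge2$ with
$$d\le R=2^ir(x_1)\le2d,\qquad4\mu\le M=2^j\le8\mu.$$
The constants $\kappa,m,K,\rho$ are invariant under translation and scaling. The corresponding run is therefore admissible, with Rule II in case (b) and Rule I in case (c). Also $2^{i+j}\le16\kappa\mu$.

If $k\le2^{i+j}$, the estimates follow from $\|x_k-x^*\|\le d$, provided $c_0$ is small enough. Otherwise choose $p\ge i+j$ with $2^p<k\le2^{p+1}$. The admissible run at iteration $2^p$ has budget
$$n_0=2^{p-i-j}\ge k/(32\kappa\mu).$$
Both $x_k$ and $x^*$ lie in $B(x_1,d)$ and in all the half-spaces of this run. If the run completes $n$ iterations, Theorem 3.2 gives
$$\|x_k-x^*\|\le8d\,e^{-h^2n/2},\qquad h^2\ge2^{-40}(8\mu)^{-4}.$$
By Lemma 3.1, $n=n_0$ for Rule I. For Rule II, $n\ge c_1M^{-2}\sqrt{n_0}-1$, where $c_1>0$ is absolute. Substituting these bounds and using $\kappa\le\mu$ proves (b) and (c). ∎

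**Remark 3.4.** The hypotheses of [1] do not list demiclosedness, but Step 4 of the proof of Theorem 3.1 there uses it. Some such assumption is needed. On $\mathbb R$, put $Sx=(x+1)/2$ for $x>1$ and $Sx=0$ otherwise. This operator is $0$-demicontractive with $Fix(S)=\{0\}$. Yet its Mann iterates with a constant relaxation in $(0,1)$, started at $2$, converge to $1$.

## 4 Worst-case examples and results

We now show that none of the three orders can be improved. The proof uses the resisting oracle technique and adapts the classical maximum and chain constructions [13, 14].

**Theorem 4.1.** *Let $\mathcal H_1$ be infinite-dimensional and let $k\ge1$. Consider a deterministic algorithm that evaluates the operators of the problem at $k$ adaptively chosen points and returns $\hat x$. For each statement below, there is an instance satisfying* (H1)–(H5) *and* (E), *with $\Bbbk=0$, $N\le2$ and continuous $S_i$, for which that statement holds.*

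*(a) $\kappa=2$, the $S_i$ are nonexpansive, and $\|\hat x-x^*\|\ge d/(2\sqrt{k+1})$.*

*(b) $\kappa=78$, $\Gamma$ has type $(1,3)$ and is $\frac16$-thick in some $L$, and $\|\hat x-x^*\|\ge\frac d8\,4^{-\sqrt{2k+2}}$.*

*(c) $\kappa=78$, $\Gamma$ has type $(1,3)$ in $\mathcal H_1$, and $\|\hat x-x^*\|\ge\frac d8\,4^{-k}$.*

*Proof.* Take $C=Q=\mathcal H_2=\mathcal H_1$ and $\hbar=Id$, and let $F_1,F_2,\mathcal A,\mathcal B$ vanish. Then $r(x)=\frac12\max_i\|x-S_ix\|$. Fix a unit vector $e_0$ and put $x_1=-e_0$.

We build the $S_i$ from an orthonormal system $e_0,\dots,e_\nu$ with $\nu>k$, and write $\xi_l=\langle x,e_l\rangle$. They will have the following *chain property*: if $l\ge1$ and $\xi_i=0$ for all $i\ge l$, then their values at $x$ are determined by $x,e_0,\dots,e_l$.

*Step 1. Show that the system can be chosen with $\hat x\perp e_{k+1},\dots,e_\nu$.*

At query $l$, choose $e_l$ orthogonal to the preceding vectors and to all queries so far. After the output, choose the remaining vectors orthogonal to all queries and to $\hat x$. By the chain property, the answers given are consistent with the completed system.

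*Step 2. Show that (a) holds.*

Let $\nu=2k+1$. Put $M_j=\max\{\xi_0,\dots,\xi_j\}$, $\lambda_j=M_j-M_{j-1}$ and
$$S_1x=x-\mathcal Gx,\qquad\mathcal Gx=\sum_{j=1}^\nu\lambda_j(e_j-e_0).$$
The chain property holds, and $\Gamma=\{x:\xi_j\le\xi_0\ \forall j\}$. Moving along $e_0$ shows that $\operatorname{dist}(x,\Gamma)\le\sum_j\lambda_j\le\|\mathcal Gx\|$. Thus $\kappa=2$ is valid.

The numbers $\lambda_j$ and $M_j-\xi_j$ are nonnegative and have product zero. Let $\Delta$ denote the difference of values at two points. Then $\Delta\lambda_j\,\Delta(M_j-\xi_j)\le0$. Since $M_j-\xi_0=\sum_{i\le j}\lambda_i$, it follows that
$$\langle\Delta\mathcal G,\Delta x\rangle\ge\sum_j\Delta\lambda_j\sum_{i\le j}\Delta\lambda_i=\tfrac12\|\Delta\mathcal G\|^2.$$
Hence $S_1$ is nonexpansive.

We have $x^*=-\frac1{\nu+1}\sum_{j=0}^\nu e_j$. Indeed, all constraints are active at this point, and $x_1-x^*=\frac1{\nu+1}\sum_{j\ge1}(e_j-e_0)$. Thus $d\le1$, and Step 1 gives $\|\hat x-x^*\|\ge\sqrt{k+1}/(2k+2)$.

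*Step 3. Construct the instances for (b) and (c).*

For (b), take $n=\lceil\sqrt{2k+2}\rceil$ and $\ell_j=j$. For (c), take $n=k+1$ and $\ell_j=1$. In both cases, $\nu=\sum_{j\le n}\ell_j>k$.

Divide $e_1,\dots,e_\nu$ into consecutive blocks $u_{j,1},\dots,u_{j,\ell_j}$, and define
$$\Pi x=\big(\langle x,u_{j,i+1}-2u_{j,i}\rangle\big)_{j\le n,\ i<\ell_j},\qquad L=\ker\Pi,\qquad v_j=\sum_i2^{i-\ell_j}u_{j,i}.$$
In case (c), $L=\mathcal H_1$. We have $\|\Pi\|\le3$ and $\|\Pi^*y\|\ge\|y\|$, so $\operatorname{dist}(x,L)\le\|\Pi^*\Pi x\|$.

Since $\|v_j\|^2\le4/3$, the numbers $p_j=\sum_{i=j}^n4^{-i}\|v_i\|^2$ satisfy $p_j\le2\cdot4^{-j}$. Define convex functions $\psi_j$ by
$$\psi_j(0)=0,\qquad\psi_j'(t)=p_j\min\{1,4^jt_+/3\}.$$
Put $\alpha_j(x)=2^{\ell_j-1}\langle x,u_{j,1}\rangle$, $\omega_j(x)=\langle x,u_{j,\ell_j}\rangle$ and $\omega_0\equiv1$. Note that $\alpha_j=\omega_j$ on $L$. Let
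$$f(x)=\sum_{j=1}^n\Big[\psi_j\big(\omega_{j-1}(x)-\alpha_j(x)\big)-\psi_j(3\cdot4^{-j})\Big]-\xi_0.$$
This function is convex and continuously differentiable, and $1\le\|\nabla f\|\le1+\sum_j2^jp_j\le3$. Define
$$S_1x=x-\frac{f(x)_+}{\|\nabla f(x)\|^2}\nabla f(x),\qquad S_2=Id-\tfrac19\Pi^*\Pi.$$
Both operators are continuous and $0$-demicontractive, and $\Gamma=L\cap\{f\le0\}$. The chain property holds because each term involves only consecutive coordinates and $\psi_j(0)=\psi_j'(0)=0$.

*Step 4. Show that these instances have the stated properties.*

Let $z=\sum_j4^{-j}v_j$. Then $z\in L$ and $f(z)=0$. The vector $z+e_0+\nabla f(z)$ lies in the span of the $u_{j,i}$. Its inner product with $v_j$ is
$$4^{-j}\|v_j\|^2-p_j+p_{j+1}=0,\qquad\text{where }p_{n+1}=0.$$
It is therefore orthogonal to $L$. This is the optimality condition for $z=x^*$. In particular, $1\le d\le2$.

Since $e_0\in L$ and $f(x+te_0)=f(x)-t$,
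$$\operatorname{dist}(x,\Gamma)\le\operatorname{dist}(x,L)+f(P_Lx)_+\le4\operatorname{dist}(x,L)+f(x)_+\le78\,r(x).$$

Let $W=L\cap\nabla f(x^*)^\perp$. Each $\psi_j'$ is $\frac23$-Lipschitz, so for $w\in W$,
$$\operatorname{dist}(x^*+w,\Gamma)\le f(x^*+w)_+\le\tfrac43\|w\|^2\le3\|w\|^2/d.$$
Moreover, $L\cap B(x^*+e_0,\frac13)\subset\Gamma$, which gives $\frac16$-thickness.

Finally, Step 1 gives $\|\hat x-x^*\|\ge\langle x^*,e_\nu\rangle=4^{-n}$. This proves (b) and (c). ∎

## 5 Applications

We give three settings in which the fast rates apply.

**Lemma 5.1.** *Let $\Gamma=\{x\in L:f_j(x)\le0,\ 1\le j\le m\}$, where $L$ is a closed affine subspace and the $f_j$ are convex with Lipschitz gradients. Suppose that $\max_jf_j(\tilde x)=-\varsigma<0$ for some $\tilde x\in L$. Then $\Gamma$ has finite type in $L$.*

*If, in addition, $\operatorname{dist}(x,L)+\max_jf_j(x)_+$ is bounded by a constant multiple of $r(x)$ on $B(x^*,4d)$, then* (E) *holds.*

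*Proof.* For $x\in L$, put $t=\max_jf_j(x)_+/\varsigma$. By convexity, $(x+t\tilde x)/(1+t)\in\Gamma$. Hence
$$\operatorname{dist}(x,\Gamma)\le\|x-\tilde x\|\max_jf_j(x)_+/\varsigma.\tag{17}$$
Let $W$ consist of the vectors in $L_0$ that are orthogonal to every $\nabla f_j(x^*)$. For $w\in W$, we have $f_j(x^*+w)_+=O(\|w\|^2)$. Thus (17) gives (1) when $\|w\|\le d$. For larger $w$, use $\operatorname{dist}(x^*+w,\Gamma)\le\|w\|$.

For the last assertion, apply (17) to $P_Lx$ and use that the $f_j$ are Lipschitz on bounded sets. ∎

### 5.1 Split feasibility problems

Let $F_1=F_2=0$, so that the resolvents are $P_C$ and $P_Q$. Suppose that each of $C$, $Q$ and $Fix(S_i)$ is defined by finitely many convex inequalities with Lipschitz gradients. The algorithm does not use these inequalities.

Suppose also that each $S_i$ is boundedly linearly regular [4]. This means that $\operatorname{dist}(x,Fix(S_i))\le\mathrm{const}\cdot\|x-S_ix\|$ on each bounded set. Call $\tilde x$ *strictly feasible* if $\tilde x$ and $\hbar\tilde x$ satisfy all their respective inequalities strictly.

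**Corollary 5.2.** *In this setting, let $\mathcal A=\mathcal B=0$, and suppose that a strictly feasible point exists. Then Algorithm 2 converges R-linearly to $P_\Gamma x_1$.*

*Proof.* On a bounded set, the violation of each inequality is at most a constant multiple of the distance to the corresponding set. That distance is at most a constant multiple of $r(x)$. Apply Lemma 5.1 with $L=\mathcal H_1$, and then Theorem 3.3(c). ∎

### 5.2 Constrained monotone equations

**Corollary 5.3.** *In the setting of Section 5.1, let $\mathcal A=0$ and $\mathcal Bx=\mathcal B_0x-b$, where $\mathcal B_0$ is linear, inverse strongly monotone and has closed range. Suppose that some strictly feasible point solves $\mathcal B_0x=b$. Then $\|x_k-x^*\|\le9de^{-c\sqrt k}$ for some $c>0$.*

*Proof.* Put $L=\{x:\mathcal B_0x=b\}$. Since the range is closed, $\operatorname{dist}(x,L)$ is at most a constant multiple of $\|\mathcal Bx\|=2\|G_3x\|/\lambda$. The inequalities are handled as in Corollary 5.2. Apply Lemma 5.1 and Theorem 3.3(b). ∎

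### 5.3 Problems with polyhedral solution sets

**Corollary 5.4.** *Assume* (H1)–(H5) *and* (E). *Let*
$$\Gamma=\{x\in L:(\langle a_1,x\rangle,\dots,\langle a_m,x\rangle)\in\mathcal K\},$$
*where $L$ is a closed affine subspace and $\mathcal K\subset\mathbb R^m$ is closed and convex, for example a polyhedron. Then Theorem 3.3(b) applies. If $L$ has finite codimension, then Theorem 3.3(c) applies.*

*Proof.* For $W=L_0\cap\{a_1,\dots,a_m\}^\perp$, we have $x^*+W\subset\Gamma$. ∎

## 6 Conclusions

For the problem of [1], Algorithm 2 converges strongly without summable inertia, without the norm of $\hbar$, and with closedness at fixed points in place of demiclosedness. Under a linear error bound, it attains the optimal deterministic dependence on $\varepsilon$ in each of three geometric regimes.

The bounds count exact operator evaluations with fixed resolvent parameters. They exclude the cost of the linear algebra and of the projections onto the growing polyhedra $C_k$. The constants are large, and we claim neither practical efficiency nor optimal dependence on $\kappa$, $m$, $K$ and $\rho$.
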